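# Which frequencies of volatility do price jumps hide? Minimax rates under a time-regular jump compensator

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Itô semimartingale with bounded characteristics is observed at $n$ equidistant times. Its jumps have activity index at most $r\in(1,2)$, and their compensator is unknown, random, and of smoothness $\gamma\in(0,1]$ in time. We determine, up to a factor $n^{o(1)}$, the minimax rate for the Gabor coefficient of the spot variance at each frequency $1\le h\le\sqrt n$. If volatility responds to price jumps no more abruptly than an Itô semimartingale can, the rate is $n^{-1/2}+h^{-\gamma}n^{r/2-1}$, however rough volatility otherwise is. If the response is unrestricted, the decay in frequency slows to $h^{-\gamma r/2}$ and ends in a floor, which exceeds $n^{-1/2}$ when $r>4/3$. Under Hölder-type conditions on volatility of order at most $\gamma\wedge\frac12$, we also find, up to logarithms, how many directions of $L^2[0,1]$ must be discarded before the path can be estimated at the jump-free rate. The upper bounds rest on an inclusion–exclusion version of thresholding.

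&nbsp;

A global estimator of spot volatility recovers a path from its coefficients in some system of functions. Genon-Catalot et al. (1992) and Hoffmann et al. (2012) use wavelets, Malliavin & Mancino (2002) use Fourier series, and Cuchiero & Teichmann (2015) make the Fourier method robust to jumps. Dare & Fengler (2017) combine Gabor frames with the threshold method of Mancini (2009), and study consistency under Lévy jumps. They give every coefficient the same threshold and the same error bound. Their construction raises a question that consistency does not answer: which coefficients do the jumps actually damage, and by how much?

At frequency zero the damage is known to be severe. Jacod & Reiß (2014) show that integrated volatility cannot be estimated uniformly faster than $(n\log n)^{r/2-1}$ when the jumps have activity $r>1$. Jacod & Todorov (2014), Amorino & Gloter (2020), and Boniece et al. (2022, 2025) correct for jumps by assuming that the small ones are approximately stable. The work closest to ours is Liu (2026), who leaves the shape of the jump measure free. That paper shows that the minimax rates for leverage and for volatility of volatility depend on how the compensator varies in time, when volatility is a continuous Itô process.

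We also leave the shape of the jump measure free, and we answer the question frequency by frequency. Let $\gamma$ be the time regularity of the compensator. Let $\alpha\in[0,\frac12]$ measure how gradually volatility responds to a price jump, with $\alpha=0$ imposing no restriction. For bounded characteristics and $1\le h\le\sqrt n$, the minimax rate at frequency $h$ is, up to a factor $n^{o(1)}$,

$$
n^{-1/2}+h^{-\gamma}n^{-(1-r/2)}+h^{-\gamma r/2}n^{-(1+\alpha)(1-r/2)}+n^{-(1+\alpha)\frac{4-r}{4+r}} .
$$

Semimartingale jump intensities have $\gamma=1$. Semimartingale volatility has $\alpha=\frac12$, and so does any volatility driven by Brownian motions, including rough volatility in the sense of Gatheral et al. (2018). In this case the Jacod–Reiß obstruction is confined, up to logarithms, to frequencies below $n^{(r-1)/2}$. Between there and $\sqrt n/\log n$, our estimator agrees to order $o(n^{-1/2})$ with the one that could be computed if the jumps were observed and removed.

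There is a counterpart for the whole path. Take, for example, the class that contains semimartingale volatility and intensities, and let $r>3/2$. Up to logarithms, the jump-free rate $n^{-1/4}$ is attainable modulo a subspace of dimension $n^{r-3/2}$, and modulo no smaller one. The low-frequency Gabor atoms span such a subspace.

The main obstacle is that thresholding discards a diffusive return along with every jump. The resulting bias contains products of volatility and jump intensity (Boniece et al., 2022, Proposition 3.1). These products are as rough as volatility itself, so a smooth compensator does not remove them from high frequencies. We cancel them to all orders by an exact algebraic identity, which needs no pilot estimate of volatility.

The paper proceeds as follows. Section 1 describes the price models and Section 2 the frames. Section 3 constructs the estimator and finds the minimax rate for each coefficient. Section 4 treats entire paths, and Section 5 concludes. Two elementary lemmas are proved in the Appendix.

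## 1 Prices

Consider a filtered probability space carrying a finite-dimensional $(\mathcal F_t)$-Brownian motion $B$, with first coordinate $W$, and an $(\mathcal F_t)$-Poisson measure $\mathfrak p$ with compensator $\mathfrak q(dt,dz)=dt\,\Lambda(dz)$. The price is

$$
X=X^c+J,\qquad X^c_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad J=\delta*(\mathfrak p-\mathfrak q). \tag{1.1}
$$

Here $b$ and $\sigma$ are progressively measurable and $\delta$ is predictable. The jump measure of $X$ has compensator $F_t(dx)\,dt$, where $F_t$ is the image of $\Lambda$ under $\delta(t,\cdot)$, restricted to $\mathbb R\setminus\{0\}$.

We observe $X$ at the times $t_i=i\Delta$, $0\le i\le n$, where $\Delta=1/n$. We write $\Delta_iX=X_{t_{i+1}}-X_{t_i}$, $E_s=E(\cdot\mid\mathcal F_s)$, and $\|Z\|_P=(E|Z|^2)^{1/2}$.

**1.1 Definition** *Let $G$ be a difference of two measures that integrate $x^2\wedge|x|$. Set*

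$$
\|G\|_{(r)}=\sup\Big\{u^{r-2}\Big|\int\phi\,dG\Big| :\ 0<u\le1,\ \phi\in C^1,\ \phi(0)=0,\ |\phi'(x)|\le|x|\wedge u\Big\}.
$$

For $1<r<2$ we have $\|G\|_{(r)}\le\int|x|^r\,d|G|$. The norm is also finite for $r$-stable measures.

Fix $r\in(1,2)$, $\gamma\in(0,1]$, $\alpha\in[0,\frac12]$ and $A>1$, and put $\eta=\gamma\wedge\frac12$.

**1.1 Assumption** For all $0\le s\le t\le1$:

1. $|b_t|$, $|\sigma_t|$ and $\|F_t\|_{(r)}$ are at most $A$.

2. The compensator satisfies
$$
\|E_sF_t-F_s\|_{(r)}\le A(t-s)^\gamma,\qquad E_s\|F_t-F_s\|_{(r)}^2\le A^2(t-s)^{2\eta}. \tag{1.2}
$$

3. For each $s$ there is a process $(\sigma^s_t)_{t\ge s}$, bounded by $A$ and progressively measurable for the filtration generated by $\mathcal F_s$ and $(B_v)_{v\le t}$, such that
$$
E_s\big(|\sigma_t-\sigma^s_t|-A(t-s)^\alpha\big)_+^2\le A^2(t-s). \tag{1.3}
$$

We denote by $\mathcal M$ the class of all such models, on any probability space.

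**1.1 Remark** Suppose $F_t=\sum_ja^j_tF^j$ is a finite sum with $\|F^j\|_{(r)}<\infty$ and bounded intensities $a^j$, as in affine and time-changed Lévy models. For suitable $A$, condition 2 holds if the $a^j$ are $\gamma$-Hölder. It holds with $\gamma=1$ if they are Itô semimartingales with bounded characteristics.

**1.2 Remark** The process $\sigma^s$ is a version of volatility that ignores the jumps after time $s$. Condition 3 therefore restricts only the response to jumps. For $\alpha=0$ it is void, as $\sigma^s=0$ shows. For $\alpha$-Hölder volatility one can take $\sigma^s_t=\sigma_s$.

It holds with $\alpha=\frac12$ and suitable $A$ whenever $\sigma_t=\Phi(V_t,S_t)$, where $\Phi$ is bounded and Lipschitz in its second argument, $V$ is *any* process progressively measurable for $B$, and $E_s|S_t-S_s|^2$ is at most a constant times $t-s$. One takes $\sigma^s_t=\Phi(V_t,S_s)$. This allows arbitrary roughness, leverage, and common jumps of price and volatility.

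## 2 Frames

Let $g$ be a real Lipschitz function, positive on an open interval of length $l_0$ and zero elsewhere. Fix $0<a_0<1/l_0$ and $0<b_0<l_0$, and set

$$
\tilde g=\frac{a_0\,g}{\sum_kg(\cdot-kb_0)^2},\qquad g_{h,k}(t)=e^{2\pi\mathrm iha_0t}g(t-kb_0),\qquad \tilde g_{h,k}(t)=e^{2\pi\mathrm iha_0t}\tilde g(t-kb_0).
$$

These are the dual Gabor frames of Daubechies et al. (1986), as used by Dare & Fengler (2017, Lemma 2.1). The function $\tilde g$ is nonnegative and Lipschitz.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$. The index $k$ ranges over the finitely many integers for which $g(\cdot-kb_0)$ is not identically zero on $[0,1]$. Every $f\in L^2[0,1]$ equals $\sum\langle f,\tilde g_{h,k}\rangle g_{h,k}$, and

$$
\sum_{h,k}|\langle f,\tilde g_{h,k}\rangle|^2\le K\|f\|^2,\qquad \Big\|\sum_{h,k}z_{h,k}g_{h,k}\Big\|^2\le K\sum_{h,k}|z_{h,k}|^2. \tag{2.4}
$$

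Our targets are the coefficients $c_{h,k}=\langle\sigma^2,\tilde g_{h,k}\rangle$. Note that $c_{-h,k}=\overline{c_{h,k}}$.

Throughout, $K$ denotes a constant that may change from line to line. It depends only on $r,\gamma,\alpha,A$, the frame, and the function $\psi$ introduced below. All statements hold for $n$ sufficiently large, depending on the same quantities.

**2.1 Lemma** *Let $Y$ be a progressively measurable process with $|Y|\le1$.*

1. *If $|E_sY_t-Y_s|\le(t-s)^\gamma$ and $E|Y_t-Y_s|^2\le(t-s)^{2\eta}$ for $s\le t$, then $\|\langle Y,\tilde g_{h,k}\rangle\|_P\le Kh^{-\gamma}$ for $h\ge1$.*
2. *If $E|Y_t-Y_s|^2\le|t-s|^{2q}$ for some $q\in(0,\frac12]$, then $E\sum_{|h|\ge H}\sum_k|\langle Y,\tilde g_{h,k}\rangle|^2\le K(1+H)^{-2q}$ for all integers $H\ge0$.*

*Proof.* See Appendix A. □

## 3 Volatility estimation: single coefficients

### 3.1 Inclusion–exclusion thresholding

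Fix an even function $\psi\in C_c^\infty(\mathbb R)$ with $\psi(x)=x^2$ on $[-1,1]$ and $\|\psi^{(j)}\|_\infty\le(Kj^2)^j$ for $j\ge1$. The product of $x^2$ with the usual cutoff built from $e^{-1/x}$ has these properties. Put

$$
\psi_u(x)=u^2\psi(x/u),\qquad m=\Big\lceil\frac{\log n}{\log\log n}\Big\rceil,\qquad \ell=m\Delta,\qquad u_0=n^{-1/2}\log^3n .
$$

Thresholds $u$ always lie in $[u_0,1]$, so $u^2/\ell\ge\log^5n$. A factor $K^m$ is $n^{o(1)}$, and it absorbs fixed powers of $m$ and of $\log n$.

Divide time into the blocks $[s_j,s_{j+1})$, where $s_j=j\ell$ and $0\le j<\lfloor n/m\rfloor$. For a nonempty set $S\subset\{1,\dots,m\}$ let $\omega_S=(-1)^{|S|+1}/|S|$. Define

$$
\Psi_j(u)=m\sum_{S\ne\emptyset}\omega_S\,\psi_u\Big(\sum_{i\in S}\Delta_{jm+i-1}X\Big). \tag{3.5}
$$

Let $\xi_u$ equal $\Psi_j(u)/\ell$ on block $j$, and zero outside the blocks. The estimator of $c_{h,k}$ is

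$$
\hat a_{h,k}(u)=\langle\xi_u,\tilde g_{h,k}\rangle. \tag{3.6}
$$

With $m=1$, (3.5) would be Mancini's statistic with the smooth cutoff of Amorino & Gloter (2020). Grouped by $|S|$, the weights are those of Newton's forward-difference formula, which Stanton (1997) used to approximate the generator of a diffusion. We sum over all subsets, rather than over consecutive returns, because this allows volatility to differ from one return to the next.

We need two preliminary bounds. Let

$$
\mathcal L_G\varphi(x)=\int\{\varphi(x+y)-\varphi(x)-\varphi'(x)y\}\,G(dy).
$$

Definition 1.1 gives, for $0<u\le1$,

$$
\|\mathcal L_G\varphi\|_\infty\le\big(\|\varphi''\|_\infty+2u^{-1}\|\varphi'\|_\infty\big)\,u^{2-r}\|G\|_{(r)}. \tag{3.7}
$$

Next, let $Y$ be a compensated sum of jumps over a deterministic set of times of length $v$ after $s$, whose Lévy measures have norm at most $A$. Apply Itô's formula and (3.7) to $\varphi(x)=u\sqrt{u^2+x^2}-u^2$. This gives, for $0<u\le1$,

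$$
E_s\big(Y^2\wedge u|Y|\big)\le Kvu^{2-r}. \tag{3.8}
$$

The first lemma shows that Lévy jumps shift the mean of (3.5) by an amount that is almost independent of the continuous returns.

**3.1 Lemma** *Let $P_v$ be the semigroup of a centered pure-jump Lévy process $L$ whose Lévy measure $F$ satisfies $\|F\|_{(r)}\le A$. For real $x_1,\dots,x_m$ put $x_S=\sum_{i\in S}x_i$. Then*

$$
\Big|\sum_{S\neq\emptyset}\omega_S\{P_{|S|\Delta}\psi_u(x_S)-\psi_u(x_S)\}-\Delta\int\psi_u\,dF\Big|\le\Delta\Big(\frac{Km^2}{u}\Big)^m\prod_{i=1}^m\big(|x_i|+\sqrt\Delta\big).
$$

*Proof.* For $0\le v\le\Delta$ let $\Phi(v)=\sum_S\omega_SP_{|S|v}\psi_u(x_S)$ and $T_i\varphi(x)=E\varphi(x+x_i+L_v)$. The operators $T_i$ commute with one another, with $\mathcal L_F$, and with differentiation. Differentiating $\Phi$ removes the denominators $|S|$, so

$$
\Phi'(v)=\sum_{S\ne\emptyset}(-1)^{|S|+1}\Big(\prod_{i\in S}T_i\Big)\mathcal L_F\psi_u(0)=\mathcal L_F\psi_u(0)-\Big(\prod_{i=1}^m(I-T_i)\Big)\mathcal L_F\psi_u(0). \tag{3.9}
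$$

The first term on the right is $\int\psi_u\,dF$. By (3.8) with threshold $\sqrt\Delta$, we have $E|L_v|\le K\sqrt\Delta$. Hence

$$
\|(I-T_i)\varphi\|_\infty\le K(|x_i|+\sqrt\Delta)\|\varphi'\|_\infty .
$$

Apply this inequality $m$ times. By (3.7), $\|\mathcal L_F\psi_u^{(m)}\|_\infty\le(Km^2/u)^m$. Integrating (3.9) over $[0,\Delta]$ completes the proof. □

Let $Q_j$ be (3.5) with $x^2$ in place of $\psi_u(x)$ and $X^c$ in place of $X$. Let $RV_j=\sum_{i=1}^m(\Delta_{jm+i-1}X^c)^2$.

**3.2 Lemma** *The variable $Z=Q_j-\int_{s_j}^{s_{j+1}}\sigma_t^2\,dt$ satisfies $|E_{s_j}Z|\le K\ell\sqrt\Delta$ and $E_{s_j}Z^2\le K\ell\Delta$. The variable $Z'=Q_j-RV_j$ satisfies $|E_{s_j}Z'|\le K\ell\sqrt{\Delta/m}$ and $E_{s_j}Z'^2\le K\ell\Delta/m$.*

*Proof.* See Appendix A. □

We now return to the full model. Define

$$
\kappa_t=\int\psi_u\,dF_t,\qquad \epsilon_n(u)=\Delta^{1+\alpha}u^{-r}+\Delta^\eta u^{2-r}+u^{2-r/2}.
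$$

**3.1 Proposition** *For every model in $\mathcal M$ and every $u\in[u_0,1]$, the remainder $R_j=\Psi_j(u)-Q_j-\int_{s_j}^{s_{j+1}}\kappa_t\,dt$ satisfies*

$$
|E_{s_j}R_j|\le K^m\ell\,\epsilon_n(u),\qquad E_{s_j}R_j^2\le K^m\ell\,u^{4-r}.
$$

*Proof.* Write $s=s_j$ and $T=s+\ell$, and let $I_1,\dots,I_m$ be the sampling intervals of the block. Fix $S$, let $\chi$ be the indicator of $\bigcup_{i\in S}I_i$, and set

$$
C_t=\int_s^t\chi\,dX^c,\qquad \tilde C_t=\int_s^t\chi\,\sigma^s\,dW,\qquad N_t=\int_s^t\chi\,dJ .
$$

Split $\sigma_t-\sigma^s_t=d_t+d'_t$, where $d_t$ is the difference clipped to $[-A\ell^\alpha,A\ell^\alpha]$. Put $D=\int_s^\cdot\chi\,d\,dW$ and $D'=C-\tilde C-D$. By (1.3),

$$
E_s(d'_t)^2\le K\ell,\qquad E_s(D'_t)^2\le K\ell^2 .
$$

By the exponential inequality for continuous martingales, the event

$$
\Gamma_t=\{|C_t|\le u/2,\ |\tilde C_t|\le u/2,\ |D_t|\le u\ell^\alpha\}
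$$

fails with conditional probability at most $6\exp(-u^2/(K\ell))$. The variables that we integrate over $\Gamma_t^c$ below have bounded conditional second moments. That event therefore contributes $O(n^{-10})$, and we omit these terms.

*Second moment.* On $\Gamma_T$ we have $|\psi_u(C_T+N_T)-C_T^2|\le Ku(|N_T|\wedge u)$. By (3.8), the conditional second moment of this difference is at most $K\ell u^{4-r}$. Also $|\kappa_t|\le Ku^{2-r}$, and $\ell^2u^{4-2r}\le\ell u^{4-r}$. Summing over the fewer than $2^m$ sets $S$ proves the second assertion.

*Removing the response of volatility.* Let $P_v$ be the semigroup of Lemma 3.1 for the $\mathcal F_s$-measurable Lévy measure $F_s$. Put $v(t)=\int_t^T\chi$ and $\varphi(t,\cdot)=P_{v(t)}\psi_u$. Then $\partial_t\varphi=-\chi\mathcal L_{F_s}\varphi$, and the space derivatives of $\varphi$ obey the same bounds as those of $\psi_u$. Itô's formula gives

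$$
\begin{aligned}
E_s\{\psi_u(C_T+N_T)-C_T^2\}=\varphi(s,0)+E_s\int_s^T\chi\Big\{&b_t(\varphi_x-2C_t)+\tfrac12\sigma_t^2(\varphi_{xx}-2)\\&+\mathcal L_{F_t-F_s}\varphi\Big\}\,dt,
\end{aligned}\tag{3.10}
$$

where the functions in the integrand are evaluated at $(t,C_t+N_t)$. The stochastic integrals have mean zero because $\varphi_x$, $\sigma$ and $\int(y^2\wedge|y|)F_t(dy)$ are bounded. The same formula holds with $(\tilde C,0,\sigma^s)$ in place of $(C,b,\sigma)$. We compare the two integrands.

By (3.7) and (1.2), each term involving $\mathcal L_{F_t-F_s}$ has conditional absolute mean at most $K\ell^\eta u^{2-r}$.

For the other terms, take a process $L$ on an extension of the space which, given the original $\sigma$-field, is a Lévy process with semigroup $P_v$. Put $Y=N_t+L_{v(t)}$. Under the expectation we may replace $\varphi_x$ and $\varphi_{xx}$ by $\psi_u'(C_t+Y)$ and $\psi_u''(C_t+Y)$, and likewise for $\tilde C$. By (3.8),

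$$
E_s(|Y|\wedge u)^2\le K\ell u^{2-r},\qquad P(|Y|>u/2\mid\mathcal F_s)\le K\ell u^{-r}.
$$

On $\Gamma_t$ we have $|\psi_u'(C_t+Y)-2C_t|\le K(|Y|\wedge u)$. The drift term thus contributes at most $K\ell^{1/2}u^{1-r/2}\le Ku^{2-r/2}$.

The function $\zeta=\psi_u''-2$ is bounded by $K$, has Lipschitz constant $K/u$, and vanishes on $[-u,u]$. So on $\Gamma_t$,

$$
\big|\sigma_t^2\,\zeta(C_t+Y)-(\sigma^s_t)^2\zeta(\tilde C_t+Y)\big|\le K\,I_{\{|Y|>u/2\}}\big(\ell^\alpha+|d'_t|+|D'_t|/u\big).
$$

By the Cauchy–Schwarz inequality and $\ell\le u^2$, the conditional mean of the right side is at most

$$
K\ell^{1+\alpha}u^{-r}+K\ell u^{-r/2}\le K\ell^{1+\alpha}u^{-r}+Ku^{2-r/2}.
$$

Replacing $C$ by $\tilde C$ therefore changes the left side of (3.10) by at most $Km^2\ell\,\epsilon_n(u)$.

*Freezing the compensator.* A Brownian motion and a Poisson measure relative to the same filtration are independent (Ikeda & Watanabe, 1989, Theorem II.6.3). Applying this conditionally on events in $\mathcal F_t$ shows that $\mathcal F_t$, the future increments of $B$, and the future of $\mathfrak p$ are mutually independent. Hence $\mathfrak p$ remains a Poisson measure for the filtration $(\mathcal G_t)$ generated by $\mathcal F_t$ and the entire path of $B$. The integral $J$ is unchanged, being a limit of pathwise compensated sums.

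By condition 3 of Assumption 1.1, $\tilde C_T$ is $\mathcal G_s$-measurable. Itô's formula for $\varphi(t,\tilde C_T+N_t)$ in the filtration $(\mathcal G_t)$, together with (3.7) and (1.2), gives

$$
\big|E_s\psi_u(\tilde C_T+N_T)-E_sP_{|S|\Delta}\psi_u(\tilde C_T)\big|\le K\ell^{1+\eta}u^{2-r}.
$$

*Summing over $S$.* Put $x_i=\int_{I_i}\sigma^s\,dW$, so that $\tilde C_T=x_S$. On $\Gamma_T$ we have $x_S^2=\psi_u(x_S)$. The last two steps show that

$$
\Big|E_s\{\Psi_j(u)-Q_j\}-m\,E_s\sum_{S\neq\emptyset}\omega_S\{P_{|S|\Delta}\psi_u(x_S)-\psi_u(x_S)\}\Big|\le K^m\ell\,\epsilon_n(u).
$$

Successive conditioning gives $E_s\prod_i(|x_i|+\sqrt\Delta)\le(K\sqrt\Delta)^m$. By Lemma 3.1, the subtracted term equals $\ell\kappa_s$ up to an error of at most

$$
\ell\,(Km^2/\log^3n)^m\le\ell(\log n)^{-m}\le\ell\Delta\le\ell\,\epsilon_n(u).
$$

Finally, $E_s|\kappa_t-\kappa_s|\le K\ell^\eta u^{2-r}$ on the block. This proves the first assertion. □

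Let $\mathcal E$ be the operator that averages a function over each block and sets it to zero outside the blocks. Split $\Psi_j(u)-\int_{s_j}^{s_{j+1}}(\sigma_t^2+\kappa_t)\,dt$ into its conditional mean and a martingale difference. By Proposition 3.1 and Lemma 3.2, this gives step functions $\beta$ and $M$ with

$$
\xi_u=\mathcal E(\sigma^2+\kappa)+\beta+M, \tag{3.11}
$$

$$
\|\beta\|_\infty\le K\sqrt\Delta+K^m\epsilon_n(u),\qquad E|\langle M,\tilde g_{h,k}\rangle|^2\le K\Delta+K^mu^{4-r}. \tag{3.12}
$$

The leading bias $\kappa$ does not involve volatility. By (1.2), $\kappa/(Ku^{2-r})$ satisfies the hypotheses of both parts of Lemma 2.1, with $q=\eta$.

### 3.2 The minimax rate

Define

$$
\rho_n(h)=n^{-1/2}+h^{-\gamma}n^{-(1-r/2)}+h^{-\gamma r/2}n^{-(1+\alpha)(1-r/2)}+n^{-(1+\alpha)\frac{4-r}{4+r}}, \tag{3.13}
$$

and call its four terms $\rho^{(1)},\dots,\rho^{(4)}$. We use a threshold that depends on the frequency:

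$$
u(h)=u_0\vee(u_1\wedge u_2),\qquad u_1=(h^\gamma\Delta^{1+\alpha})^{1/2},\qquad u_2=\Delta^{2(1+\alpha)/(4+r)}. \tag{3.14}
$$

**3.1 Theorem** *Let $1<r<2$, $0<\gamma\le1$, $0\le\alpha\le\frac12$ and $A>1$. Uniformly in $k$ and $1\le h\le\sqrt n$,*

$$
\frac{\rho_n(h)}{K\sqrt{\log n}}\le\inf_{\hat c}\sup_{\mathcal M}\|\hat c-c_{h,k}\|_P\le\sup_{\mathcal M}\|\hat a_{h,k}(u(h))-c_{h,k}\|_P\le K^m\rho_n(h),
$$

*where the infimum is over all estimators and $K^m=n^{o(1)}$.*

*If $\alpha=\frac12$, then $\rho_n(h)$ is of order $n^{-1/2}+h^{-\gamma}n^{r/2-1}$, and $K^m$ may be replaced by $K\log^3n$. In that case $u(h)=u_0$, so the estimator does not depend on $r$, $\gamma$ or $A$.*

*Proof of the upper bound.* The Lipschitz constant of $\tilde g_{h,k}$ is at most $Kh$, so $\int_0^1|\mathcal E\tilde g_{h,k}-\tilde g_{h,k}|\le K\ell h$. The operator $\mathcal E$ is self-adjoint. Hence (3.11), (3.12) and Lemma 2.1 give

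$$
\|\hat a_{h,k}(u)-c_{h,k}\|_P\le K\big(\sqrt\Delta+\ell h+h^{-\gamma}u^{2-r}\big)+K^m\epsilon_n(u). \tag{3.15}
$$

Here $\ell h\le m\sqrt\Delta$. The term $\Delta^\eta u^{2-r}$ is at most $h^{-\gamma}u^{2-r}$ if $\eta=\gamma$, and at most $u^{2-r/2}$ if $\eta=\frac12$. So the risk is at most

$$
K^m\big(\sqrt\Delta+h^{-\gamma}u^{2-r}+\Delta^{1+\alpha}u^{-r}+u^{2-r/2}\big).
$$

The values $u_1$ and $u_2$ satisfy

$$
h^{-\gamma}u_1^{2-r}=\Delta^{1+\alpha}u_1^{-r}=\rho^{(3)},\qquad u_2^{2-r/2}=\Delta^{1+\alpha}u_2^{-r}=\rho^{(4)}. \tag{3.16}
$$

Use $u(h)\le u_0\vee u_1$ in the second term, $u(h)\ge u_1\wedge u_2$ in the third, and $u(h)\le u_0\vee u_2$ in the fourth. This gives the bound $K^m\rho_n(h)$.

Now let $\alpha=\frac12$. Then $u_1\vee u_2\le\sqrt\Delta$, so $u(h)=u_0$. By (3.16), $\rho^{(3)}\le\rho^{(2)}$ and $\rho^{(4)}\le\rho^{(1)}$. Since $h\le\sqrt n$, each term of $\epsilon_n(u_0)$ is smaller than $\rho^{(1)}+\rho^{(2)}$ by a fixed power of $n$. Thus (3.15) is at most $K\rho_n(h)\log^3n$. □

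The lower bound is proved in Section 3.3. We first compare our estimator with

$$
\hat c^{\,*}_{h,k}=\sum_{i=0}^{n-1}\overline{\tilde g_{h,k}(t_i)}\,(\Delta_iX^c)^2 .
$$

This is the continuous-price estimator of Dare & Fengler (2017), applied to the unobserved process $X^c$.

**3.1 Corollary** *Let $\alpha=\frac12$ and $\gamma>r-1$. Then $\sqrt n\,\|\hat a_{h,k}(u_0)-\hat c^{\,*}_{h,k}\|_P\to0$, uniformly over $\mathcal M$, over $k$, and over*

$$
\big(n^{(r-1)/2}\log^3n\big)^{1/\gamma}\le h\le\sqrt n/\log n .
$$

*Proof.* Replacing $\tilde g_{h,k}(t_i)$ by $\mathcal E\tilde g_{h,k}(t_i)$ changes $\hat c^{\,*}_{h,k}$ by at most $K\ell h$ in $\|\cdot\|_P$. Moreover,

$$
\Psi_j(u_0)-RV_j=R_j+(Q_j-RV_j)+\int_{s_j}^{s_{j+1}}\kappa_t\,dt .
$$

Split the first two terms into conditional means and martingale differences. Proposition 3.1 and Lemmas 3.2 and 2.1 then bound the norm in question by

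$$
K^m\epsilon_n(u_0)+K\big(\sqrt{\Delta/m}+\ell h+h^{-\gamma}u_0^{2-r}\big).
$$

Since $\eta>(r-1)/2$, every term is $o(n^{-1/2})$ in the stated range. □

By Theorem 3.1, the lower end of this range is sharp up to logarithms.

### 3.3 Lower bounds

We use two ways of hiding volatility. The first is a time-varying version of the construction of Jacod & Reiß (2014), who match characteristic functions on a bounded interval. Liu (2026) also uses that construction to hide shifts of the spot variance.

Let $G_1(x)=-(2\pi)^{-1}\int\psi(z)\cos(zx)\,dz$, which is an even Schwartz function. Put $U=(32n\log n)^{1/2}$ and $G(dx)=U^{r+1}G_1(Ux)\,dx$. Then

$$
\int|x|^r\,d|G|\le K,\qquad \int(1-\cos zx)\,G(dx)=U^r\psi(z/U).
$$

From now on $\tau>0$ is a sufficiently small fixed constant. For measurable $\theta:[0,1]\to[-1,1]$, let $\mathbb P_\theta$ be the law of the observations when $X_0=0$, $b=0$, and

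$$
\sigma_t^2=1-2\tau U^{r-2}\theta_t,\qquad F_t=\tau(|G|+\theta_tG). \tag{3.17}
$$

**3.3 Lemma** *For every such $\theta$, the total variation distance between $\mathbb P_\theta$ and $\mathbb P_0$ is at most $n^{-2}$.*

*Proof.* The returns are independent. Let $y\in[-1,1]$ be the average of $\theta$ over a sampling interval. The characteristic function of the corresponding return is

$$
\phi_y(z)=\phi_0(z)e^{-\tau y\Delta q(z)},\qquad q(z)=U^r\psi(z/U)-U^{r-2}z^2 .
$$

The function $q$ vanishes on $[-U,U]$, and satisfies $|q(z)|\le Kz^2$ and $|q'(z)|\le K|z|$.

Since $\sigma^2\ge\frac12$, we can write $\phi_y$ as $e^{-\Delta z^2/4}$ times a characteristic function. Hence $\partial_y\phi_y$ is the Fourier transform of a signed measure of total mass at most $\|p\|_{L^1}$, where $\hat p(z)=\Delta q(z)e^{-\Delta z^2/4}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$
\|p\|_{L^1}\le K\big(\|\hat p\|_{L^2}+\|\hat p'\|_{L^2}\big)\le Kn^{1/4}e^{-\Delta U^2/8}=Kn^{-15/4}.
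$$

Integrate over $y$ and sum over the $n$ returns. □

In the second construction, volatility reacts to a jump within the same sampling interval. Liu (2026) uses a reaction in a different direction, of the jumps to the price.

*Proof of the lower bound in Theorem 3.1.* We use the following two-point argument. Suppose two models in $\mathcal M$ give laws of the observations within total variation distance $\frac14$. Suppose $c_{h,k}$ equals a constant $z$ in the first, and $|c_{h,k}-z|\ge2\rho$ with probability at least $\frac34$ in the second. For any estimator, the two probabilities of an error of at least $\rho$ then sum to at least $\frac12$. So the minimax risk is at least $\rho/2$.

All models below have $X_0=0$ and $b=0$. Put $f=\overline{\tilde g_{h,k}}$ and $e_h(t)=\cos(2\pi ha_0t)$. Then

$$
\operatorname{Re}\int_0^1fe_h=\int_0^1\tilde g(t-kb_0)\,e_h(t)^2\,dt\ge1/K, \tag{3.18}
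$$

because the integral is positive for each $h$ and has a positive limit. Also $h^{-\gamma}|e_h(t)-e_h(s)|\le K|t-s|^\gamma$.

*The term $\rho^{(1)}$.* Without jumps, compare $\sigma^2=1$ with $\sigma^2=1+\tau n^{-1/2}e_h$. The Kullback–Leibler divergence is at most $K\tau^2$. Pinsker's inequality and (3.18) give the lower bound $\rho^{(1)}/K$.

*The term $\rho^{(2)}$.* In (3.17), compare $\theta=0$ with $\theta=h^{-\gamma}e_h$. Both models belong to $\mathcal M$, with $\sigma^s=\sigma$. By Lemma 3.3 and (3.18), the risk is at least $h^{-\gamma}U^{r-2}/K\ge\rho^{(2)}/(K\sqrt{\log n})$.

*The terms $\rho^{(3)}$ and $\rho^{(4)}$.* Let $u=u_1$ or $u=u_2$, respectively. We may assume $u\ge\sqrt\Delta$. Otherwise (3.16) shows that the term is at most $\rho^{(2)}$ or $\rho^{(1)}$, respectively. Put

$$
\lambda=\tau u^{-r},\qquad v=\tau\Delta^{1+\alpha},\qquad \theta=1\pm e_h .
$$

By (3.18), the sign can be chosen so that $|\int_0^1f\theta|\ge1/K$. Note that $0\le\theta\le2$, $v\le u^2$, and $\lambda\to\infty$ uniformly in $h$.

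*Model I* has $\sigma^2=1$ and

$$
F_t=\frac\lambda2\,\mathcal N(0,u^2)+\frac\lambda2\,\mathcal N(0,u^2+v\theta_t).
$$

*Model II* has the constant Lévy measure $\lambda\,\mathcal N(0,u^2)$. Fix a Lipschitz probability density $p$ on $\mathbb R$ supported in $[\frac12,1]$. For $t\in[t_i,t_{i+1}]$ set

$$
\sigma_t^2=1+\frac v\Delta\,p\Big(\frac{t-t_i}\Delta\Big)\sum_y\theta_{t_i+2y},
$$

where the sum is over those $y\in(0,\Delta/2)$ for which $t_i+y$ is a jump time. This process is adapted.

The observations have exactly the same law in the two models. Indeed, returns are independent in both. In Model II, given the jump times, the $i$th return is centered Gaussian with variance $\Delta$, plus $u^2$ for each jump, plus $v\sum_y\theta_{t_i+2y}$. By the exponential formula for Poisson processes and the substitution $t=t_i+2y$, the logarithm of its characteristic function is

$$
-\frac{\Delta z^2}2+\frac\lambda2\int_{t_i}^{t_{i+1}}\Big\{e^{-u^2z^2/2}+e^{-(u^2+v\theta_t)z^2/2}-2\Big\}\,dt .
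$$

This is also the expression for Model I.

Let $Z=c_{h,k}-\int_0^1f$. In Model I, $Z=0$. In Model II, $Z$ is a sum over Poisson points, with

$$
EZ=\frac{\lambda v}2\Big(\int_0^1f\theta+O(h\Delta)\Big),\qquad E|Z-EZ|^2\le K\lambda v^2 .
$$

So $|Z|\ge\lambda v/K$ with probability tending to one. By (3.16), $\lambda v$ equals $\tau^2\rho^{(3)}$ or $\tau^2\rho^{(4)}$, respectively.

To place Model II in $\mathcal M$, keep only the first $M_0=\lceil2/(2-r)\rceil$ terms of each sum over $y$. The probability that this changes anything is at most $n(\lambda\Delta)^{M_0+1}$, which tends to zero because $\lambda\Delta\le n^{r/2-1}$. After the change,

$$
|\sigma_t^2-\sigma_s^2|\le K\tau\Delta^\alpha\Big(\frac{|t-s|}\Delta\wedge1\Big)\le K\tau|t-s|^\alpha .
$$

So Assumption 1.1 holds with $\sigma^s_t=\sigma_s$.

In Model I we have $\int|x|^r\,dF_t\le K\tau$. Differentiating the Gaussian density in its variance gives

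$$
\int|x|^r\,d|F_t-F_s|\le K\tau\,vu^{-2}|\theta_t-\theta_s| .
$$

If $u=u_1$, then $vu^{-2}=\tau h^{-\gamma}$. Model I therefore belongs to $\mathcal M$, and we obtain the lower bound $\rho^{(3)}/K$.

If $u=u_2$, replace Model I by the model with $\sigma^2=1$ and $F_t=\lambda\,\mathcal N(0,u^2)$, which belongs to $\mathcal M$. Its jump times have the same law as those of Model I. By convexity, the Kullback–Leibler divergence between the two marked Poisson processes is at most $K\lambda v^2u^{-4}=K\tau^3$. The two-point argument still applies and gives $\rho^{(4)}/K$. □

## 4 Volatility estimation: entire paths

A rate for the whole path requires some regularity of volatility. In this section $0<\alpha\le\eta$, and $\mathcal M^*$ is the subclass of $\mathcal M$ on which

$$
E|\sigma_t^2-\sigma_s^2|^2\le A^2|t-s|^{2\alpha},\qquad s,t\in[0,1].
$$

We measure how much of the path the jumps hide by forgiving errors in $d$ directions. The directions may be chosen freely and need not be related to the frame. Thus we set

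$$
\mathcal R_n(d)=\inf_{\dim V\le d}\ \inf_{\hat v}\ \sup_{\mathcal M^*}\ \big\|\operatorname{dist}(\hat v-\sigma^2,V)\big\|_P .
$$

Here $V$ ranges over deterministic subspaces of $L^2[0,1]$ and $\hat v$ over all estimators of the path. For $d=0$ this is the usual minimax risk.

With $H_n=\lceil n^{1/(2\alpha+1)}\rceil$, our global estimator is

$$
\hat v_n=\sum_{|h|\le H_n}\sum_k\hat a_{h,k}(u_0)\,g_{h,k}. \tag{4.19}
$$

**4.1 Theorem** *Let $1<r<2$, $0<\gamma\le1$, $0<\alpha\le\eta$ and $A>1$. Uniformly in $0\le d\le H_n$,*

$$
\frac1K\Big\{n^{-\frac\alpha{2\alpha+1}}+\frac{(n\log n)^{r/2-1}}{(1+d)^\eta}\Big\}\le\mathcal R_n(d)\le K\Big\{n^{-\frac\alpha{2\alpha+1}}+\frac{(n/\log^6n)^{r/2-1}}{(1+d)^\eta}\Big\}.
$$

*For every $d$, the upper bound is attained by the same estimator $\hat v_n$, with $V$ spanned by Gabor atoms of the lowest frequencies.*

*Proof. Upper bound.* Choose an integer $H_0\ge0$ with $1+H_0\ge(1+d)/K$ such that $V=\operatorname{span}\{g_{h,k}:|h|<H_0\}$ has dimension at most $d$. By (3.11),

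$$
\xi_{u_0}-\sigma^2=M+\beta+(\mathcal E-I)(\sigma^2+\kappa)+\kappa .
$$

The coefficients of $\kappa$ with $|h|<H_0$ contribute an element of $V$. By (2.4), $\operatorname{dist}(\hat v_n-\sigma^2,V)^2$ is therefore at most $K$ times

$$
\sum_{|h|\le H_n,\,k}|\langle M,\tilde g_{h,k}\rangle|^2+\|\beta\|^2+\|(\mathcal E-I)(\sigma^2+\kappa)\|^2+\sum_{|h|>H_n,\,k}|c_{h,k}|^2+\sum_{|h|\ge H_0,\,k}|\langle\kappa,\tilde g_{h,k}\rangle|^2 .
$$

We take expectations term by term. Since $K^mu_0^{4-r}=o(\Delta)$, the first term gives at most $KH_n/n$. Since $\epsilon_n(u_0)\le3\Delta^\alpha$, the second gives at most $K^m\Delta^{2\alpha}$. The third gives at most $K\ell^{2\alpha}$. By Lemma 2.1, the last two give at most $KH_n^{-2\alpha}$ and $Ku_0^{4-2r}(1+d)^{-2\eta}$. The first four bounds are $O(n^{-2\alpha/(2\alpha+1)})$, which proves the upper bound.

*A Bayes bound.* Fix $V$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. For random $\sigma^2$, let $\Sigma$ be the expectation of its conditional covariance operator given the data, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. The conditional mean minimizes squared error, and $I-\Pi$ has rank at most $d$. Hence every estimator satisfies

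$$
E\|\Pi(\hat v-\sigma^2)\|^2\ge\operatorname{tr}(\Pi\Sigma)\ge\sum_{j>d}\mu_j . \tag{4.20}
$$

*The jump-free term.* Take $N=2H_n$ disjoint cells, each made of $\lfloor n/N\rfloor$ consecutive sampling intervals. Let $\phi_j$ be the tent function of height one on cell $j$. Without jumps or drift, let

$$
\sigma^2=1+\tau N^{-\alpha}\sum_j\varepsilon_j\phi_j,
$$

where the $\varepsilon_j$ are independent uniform signs. Each choice of signs gives a model in $\mathcal M^*$.

Changing one sign produces a Kullback–Leibler divergence of at most $K\tau^2nN^{-1-2\alpha}\le K\tau^2$, and thus a total variation distance of at most $\frac12$. The expected conditional variance of a uniform sign is at least one minus this distance. The signs remain independent given the data. So $\Sigma$ has $N$ eigenvalues of size at least $N^{-2\alpha-1}/K$. Since $d\le N/2$, (4.20) is at least $n^{-2\alpha/(2\alpha+1)}/K$.

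*The jump term.* Let $\lambda=1+d$ if $\gamma\le\frac12$, and $\lambda=1$ otherwise. Let $W'$ be a second coordinate of $B$, and let $\vartheta$ be $\mathcal F_0$-measurable and uniform on $[0,2\pi]$. In (3.17) use the random profile

$$
\theta_t=\lambda^{-\eta}\cos\big(\vartheta+\sqrt{2\lambda}\,W'_t\big).
$$

Then $E_s\theta_t=e^{-\lambda(t-s)}\theta_s$, and

$$
|E_s\theta_t-\theta_s|\le(t-s)^\gamma,\qquad E_s|\theta_t-\theta_s|^2\le4\lambda^{-2\eta}\{\lambda(t-s)\wedge1\}\le4(t-s)^{2\eta}.
$$

Volatility is driven by $B$, so (1.3) holds with $\sigma^s=\sigma$. As $\alpha\le\eta$, the model belongs to $\mathcal M^*$. Given $\theta$, the data have law $\mathbb P_\theta$.

Put $\varepsilon=2\tau U^{r-2}$, so that $\|\Pi(\sigma^2-1)\|\le\varepsilon$. Projecting $\Pi(\hat v-1)$ onto the ball of radius $\varepsilon$ can only reduce the loss. We may thus assume that the squared loss is at most $4\varepsilon^2$. By Lemma 3.3, replacing the data by a sample from $\mathbb P_0$ independent of $\theta$ changes the expected squared loss by at most $4\varepsilon^2n^{-2}$.

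After this replacement, $\Sigma$ has kernel $\frac12\varepsilon^2\lambda^{-2\eta}e^{-\lambda|t-s|}$. Let $\phi$ be a unit vector in the span of $\sin(\pi t),\dots,\sin(j\pi t)$, extended by zero outside $[0,1]$. Then $\|\phi'\|\le\pi j$. Plancherel's theorem and Jensen's inequality give

$$
\iint e^{-\lambda|t-s|}\phi(t)\overline{\phi(s)}\,ds\,dt=\frac1{2\pi}\int\frac{2\lambda}{\lambda^2+z^2}|\hat\phi(z)|^2\,dz\ge\frac{2\lambda}{\lambda^2+\pi^2j^2}.
$$

By the min–max principle and $\lambda\le1+d$,

$$
\sum_{j>d}\mu_j\ge\frac{\varepsilon^2\lambda^{1-2\eta}}{K(1+d)}=\frac{\varepsilon^2}{K(1+d)^{2\eta}} .
$$

This dominates $4\varepsilon^2n^{-2}$, and (4.20) completes the proof. □

**4.1 Remark** Put $\varpi=\frac\alpha{2\alpha+1}-(1-\frac r2)$. If $\varpi<0$, the entire path is estimable at the jump-free rate. If $\varpi>0$, the least $d$ for which $\mathcal R_n(d)$ has that order is $n^{\varpi/\eta}$, up to logarithms. For $\alpha=\frac12$ and $\gamma\ge\frac12$, this is the dimension $n^{r-3/2}$ announced at the start.

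## 5 Conclusion

When the jump compensator has some regularity in time, the cost of infinite-variation jumps falls as the frequency of the volatility coefficient rises. We have found the exponent of this cost at every frequency up to $\sqrt n$, and shown how it depends on the response of volatility to jumps. Under the additional regularity of Section 4, discarding low Gabor frequencies is as good as discarding any other subspace of the same dimension, up to logarithms.

Our bounds do not determine the subpolynomial factors. For $\alpha<\frac12$ the threshold (3.14) may depend on the parameters of the class, and we have not addressed adaptation to them. The block length and the base threshold were chosen to suit the proofs, and their finite-sample calibration remains to be studied. Microstructure noise is not covered.

# Appendices

## A Proofs

*Proof of Lemma 2.1.* Put $w=\tilde g(\cdot-kb_0)$ and $f=\overline{\tilde g_{h,k}}$.

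For part 1, divide $[0,1]$ into intervals $[z,z+p]$ of length $p=1/(a_0h)$ and a remainder of length at most $p$. The remainder contributes at most $Kp$ to $\int fY$. Since $w$ is Lipschitz, $|\int_z^{z+p}f|\le Kp^2$. So the terms $Y_z\int_z^{z+p}f$ also contribute at most $Kp$ in total.

What is left is the sum of the variables $Z_z=\int_z^{z+p}f(t)(Y_t-Y_z)\,dt$. They satisfy $|E_zZ_z|\le Kp^{1+\gamma}$ and $E|Z_z|^2\le Kp^{2+2\eta}$. Splitting them into conditional means and martingale differences gives

$$
\|\langle Y,\tilde g_{h,k}\rangle\|_P\le K\big(p+p^\gamma+p^{1/2+\eta}\big)\le Kh^{-\gamma},
$$

because $\frac12+\eta\ge\gamma$.

For part 2, the case $H=0$ follows from (2.4). For $H\ge1$, the function $YwI_{[0,1]}$ is supported in an interval shorter than $1/a_0$. Let $Z$ be its periodization with period $1/a_0$. The squared $L^2$ norm of $Z(\cdot+z)-Z$ over one period has expectation at most $Kz^{2q}$ for $0\le z\le1/a_0$. Here the endpoints of $[0,1]$ contribute at most $Kz$. Parseval's identity gives

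$$
E\sum_h\sin^2(\pi a_0hz)\,|\langle Y,\tilde g_{h,k}\rangle|^2\le Kz^{2q}.
$$

Average over $z\in[0,1/(a_0H)]$. For $|h|\ge H$, the average of the squared sine is at least $\frac12-\frac1{4\pi}$. Summing over $k$ finishes the proof. □

*Proof of Lemma 3.2.* Let $x_1,\dots,x_m$ be the increments of $X^c$ in the block. In $\sum_S\omega_Sx_S^2$, the coefficient of $x_i^2$ is $\int_0^1(1-t)^{m-1}dt=1/m$. For each ordered pair $i\ne i'$, the coefficient of $x_ix_{i'}$ is $-\int_0^1t(1-t)^{m-2}dt=-1/(m(m-1))$. Hence

$$
Q_j=RV_j-\frac1{m-1}\sum_{i\ne i'}x_ix_{i'} .
$$

Write $x_i=y_i+d_i$, where $y_i$ is the martingale increment and $|d_i|\le A\Delta$. All moments below are conditional on $\mathcal F_{s_j}$.

The sum $\sum_{i\ne i'}y_iy_{i'}=2\sum_iy_i\sum_{i'<i}y_{i'}$ has mean zero and second moment at most $Km^2\Delta^2$. After division by $m-1$, the cross terms containing some $d_i$ have total $L^2$ norm at most $K\Delta\sqrt\ell=K\ell\sqrt{\Delta/m}$. Since $\Delta^2=\ell\Delta/m$, this proves the claims for $Z'$.

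Next, $\sum_iy_i^2-\int_{s_j}^{s_{j+1}}\sigma_t^2\,dt$ is a sum of $m$ martingale differences, each with second moment at most $K\Delta^2$. The sum $\sum_i(2y_id_i+d_i^2)$ has $L^2$ norm at most $K\ell\sqrt\Delta$. Adding $Z'$ gives the claims for $Z$. □
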